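\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{\mathsf{Var}}

\begin{document}

\title{Sharp Limits of Free Energy Universality\\ in Tensor Estimation over $\ell_q$ Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zou and Reeves showed that the free energy of an order-$p$ tensor estimation problem over the cube is within $O(\delta)$ of a Gaussian one, where $\delta$ bounds certain moment and remainder errors. They deduced universality for hypergraphs of diverging degree $d$. We determine how far the cube can be enlarged among $\ell_q$ balls, for fixed $p\ge3$, $q>2$ and worst-case priors. The general comparison survives exactly when $q\ge 3p/2$, and its optimal rate drops to $\delta^{q/(q+3p)}$ times an explicit logarithmic factor.

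For hypergraph data fitted by least squares, every diverging degree suffices exactly when $q>p$, and the rate $d^{-1/2}$ survives exactly when $q\ge p+2$. For $q\le p$ we find the order of the critical degree: it is $(\log n/\log\log n)^{2/p}$ at $q=p$ and grows polynomially for $q<p$. The obstructions are sunflowers in the hypergraph. The proofs also give the order of the $\ell_q$ injective norm of a centered Bernoulli tensor for all $1\le d\le n^{p-1}/2$.
\end{abstract}

\section{Introduction}

Universality theorems let one read off the free energy of a non-Gaussian inference problem from a Gaussian model. For rank-one tensors of order $p$, Zou and Reeves~\cite{ZR} prove such a theorem for every prior on the cube $[-1,1]^n$. They need only three moments of the data and a bound on the non-quadratic part of the likelihood. For a hypergraph of degree $d$ and edge density at most $1/2$, their error is $O(d^{-1/2})$, however slowly $d$ grows.

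We ask how much of this depends on the cube. The balls
\[
B_q=\Big\{x\in\bbR^n:\ \sum_{i=1}^n|x_i|^q\le n\Big\},\qquad 2<q<\infty,
\]
interpolate between the cube and the Euclidean ball of tensor PCA. A point of $B_q$ may have a few very large coordinates. These carry a vanishing share of the squared Euclidean budget $n$, so the Gaussian model barely registers them. They can, however, align with irregularities of non-Gaussian noise. We determine when this destroys universality, and what it costs when it does not.

\subsection{Overview of Contributions}

We fix $p\ge 3$ and measure the error in the worst case over priors on $B_q$. Three critical exponents appear.

\begin{itemize}
\item The general comparison theorem of~\cite{ZR} has vanishing error on $B_q$ if and only if $q\ge 3p/2$. We find its optimal rate, which is worse than on the cube for every finite $q$ (Theorem~\ref{thm:general}).
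\item For hypergraph data and the least-squares likelihood, diverging degree is sufficient if and only if $q>p$. For each $2<q\le p$ we give a necessary and sufficient condition on the degree (Theorem~\ref{thm:threshold}). Far below the critical degree, even the uniform prior on $B_q$ has diverging free energy.
\item In the same model, the rate $d^{-1/2}$ persists if and only if $q\ge p+2$ (Theorem~\ref{thm:rate}).
\end{itemize}

The lower bounds on the rates match the upper bounds, including logarithmic factors, when $\delta\ge n^{-1/2}$ and $d\le\sqrt n$ respectively. The upper bounds rest on one estimate for the total weight that a point of $B_q$ can place on heavy hyperedges (Theorem~\ref{thm:heavy}). That estimate also determines the $\ell_q$ injective norm of a sparse random tensor up to constants (Theorem~\ref{thm:norm}).

\subsection{Related work}

Lindeberg-type comparisons for bounded spins or signals appear in~\cite{Tal,CH,DAM,Sen,GKKZ}. The sequel~\cite{ZR2} to~\cite{ZR} allows general compact parameter spaces. Its bound takes a supremum over the parameter in each summand, which costs a factor $n^{3p/q}$ on $B_q$.

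The closest result on unbounded coordinates is due to Sawhney and Sellke~\cite{SS}. They prove universality on the sphere and, answering a question of Chen and Sen~\cite{CS}, for ground states on $\ell_q$ balls. They assume at least $2p$ bounded moments; see also~\cite{Kim}. For a hypergraph, this forces the edge density to stay bounded away from zero. The fact that one large entry can destroy universality, used in Theorem~\ref{thm:general}(b), is the mechanism behind their moment condition.

The Euclidean injective norm of sparse tensors goes back to~\cite{FW}. Sharp bounds were recently obtained in~\cite{LP,ZZ,LL,DW}. General bounds on $\ell_q$ injective norms of random tensor series are given in~\cite{BGJLR}. We are not aware of an earlier determination of the order in the sparse case for $2<q<\infty$.

Our split into light and heavy terms is that of Kahn and Szemer\'edi~\cite{FKS}. Treating heavy terms jointly to avoid logarithmic losses is central to~\cite{ZZ} for $q=2$. Sunflowers play the role that stars play for sparse graphs~\cite{KS}. Our interpolation follows~\cite{Tal,CH}. The main new step is to classify hyperedges by the number of their vertices that act as the kernel of a sunflower.

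\section{Problem Formulation}

Fix $p\ge3$ and $q\in(2,\infty)$, and let $n$ be large. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $p$, $q$ and the fixed model parameters. Write $s_n=n^{p-1}$. For $\alpha\in[n]^p$, put $x_\alpha=x_{\alpha_1}\cdots x_{\alpha_p}$ and $\eta_\alpha(x)=x_\alpha/\sqrt{s_n}$. We often use
\begin{equation}\label{eq:mom}
\sum_\alpha|x_\alpha|^j\le n^p\qquad(x\in B_q,\ 0<j\le q).
\end{equation}

\subsection{Tensor Estimation over an $\ell_q$ Ball}

The setting is that of~\cite{ZR}, with $B_q$ in place of the cube.

\smallskip\noindent\textbf{Data Distribution:} Given the true parameter $\theta$, the variables $X_\alpha$ are independent, and the law of $X_\alpha$ is determined by $\eta_\alpha(\theta)$.

\smallskip\noindent\textbf{Statistical Model:} A prior $\pi_n$ on $B_q$ and a postulated log-likelihood $f_n$ define
\[
F_n(\theta)=\frac1n\E_\theta\log\int e^{\sum_\alpha f_n(\eta_\alpha(x),X_\alpha)}\pi_n(\dd x).
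\]

\subsection{Gaussian Comparison}

Fix $a_*\in\bbR$, $a\neq0$ and $\sigma_*,\sigma>0$. The Gaussian free energy $F_n^G(\theta)$ uses the same prior, independent data with laws $\mathsf N(a_*\eta_\alpha(\theta),\sigma_*^2)$, and the log-likelihood
\[
g(t,y)=(ayt-\tfrac12a^2t^2)/\sigma^2 .
\]

\section{Main Results}

The following is Assumption~1 of~\cite{ZR}, transferred to $B_q$ and with its constants absorbed into $\delta$.

\begin{assumption}\label{ass}
There is a statistic $S_n$ such that, with $S_\alpha=S_n(X_\alpha)$ and $R_n(t,y)=f_n(t,y)-g(t,S_n(y))$, all $\theta\in B_q$ and $\alpha\in[n]^p$ satisfy
\begin{gather*}
\E_\theta\sup_{x\in B_q}\Big|\sum_{\alpha'} R_n(\eta_{\alpha'}(x),X_{\alpha'})\Big|\le n\delta,\\
|\E_\theta S_\alpha-a_*\eta_\alpha(\theta)|\le\delta/\sqrt{s_n},\qquad
|\var_\theta S_\alpha-\sigma_*^2|\le\delta,\\
\E_\theta|S_\alpha-\E_\theta S_\alpha|^3\le\delta\sqrt{s_n}.
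\end{gather*}
\end{assumption}

Let $\cE_n(\delta)$ be the supremum of $|F_n(\theta)-F_n^G(\theta)|$ over all models satisfying Assumption~\ref{ass}, all priors on $B_q$ and all $\theta\in B_q$. On the cube, the corresponding quantity is $O(\delta)$ by~\cite[Theorem~1]{ZR}.

\begin{theorem}\label{thm:general}
There is $\delta_0>0$ such that the following hold for $0<\delta\le\delta_0$.

(a) If $q\ge3p/2$, then
\[
\cE_n(\delta)\lesssim\delta^{\frac{q}{q+3p}}\big(\log\tfrac1\delta\big)^{-\frac{2q-3p}{q+3p}} .
\]
The reverse inequality holds when $\delta\ge n^{-1/2}$.

(b) If $q<3p/2$ and $\delta\ge n^{-1/2}$, then
\[
\cE_n(\delta)\ge c\,\delta^{1/3}n^{p/q-2/3}-C .
\]
In particular, $\cE_n(\delta_n)\to\infty$ for some sequence $\delta_n\to0$.
\end{theorem}

The examples have additive i.i.d.\ noise, zero remainder, and exactly matched means and variances. Better control of the remainder therefore cannot improve the theorem.

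\subsection{Controlling the Heavy Terms}

Let $A_\alpha$ be independent Bernoulli variables with means at most $d/s_n$, where $d\ge1$. Call $\alpha$ an \emph{edge} if $A_\alpha=1$, and define
\[
\cH(\tau)=\sup_{x\in B_q}\sum_\alpha A_\alpha|x_\alpha|\one\{|x_\alpha|>\tau\}.
\]
For $q\le p$, set
\begin{gather*}
k_q=\lceil q\rceil-1,\qquad r_q=p-k_q,\qquad \mu=d/n^{r_q-1},\\
\Lambda=\log\Big(e+\frac{\log n}{\mu}\Big),\qquad \Delta=\mu+\frac{\log n}{\Lambda}.
\end{gather*}
Note that $\Delta\gtrsim1$. When all means equal $d/s_n$, the quantity $\Delta$ is the order of the largest number of edges sharing $r_q$ vertices. We think of these edges as a sunflower, with a kernel of size $r_q$ and petals of size $k_q$.

\begin{theorem}\label{thm:heavy}
Fix $c_0>0$ and, if $q>p$, fix $m\in[1,q/p)$. For all $\tau\ge c_0\sqrt d$,
\[
\E\cH(\tau)\lesssim n\tau\Big(\frac d{\tau^q}\Big)^{1/p}+
\begin{cases}n\tau^{1-m},&q>p,\\ n^{p/q}\Delta^{1-k_q/q},&q\le p,\end{cases}
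\]
with a constant that also depends on $c_0$ and $m$.
\end{theorem}

For a tensor $W$, let $\|W\|_{(q)}$ be the supremum of $\langle W,x^1\otimes\dots\otimes x^p\rangle$ over vectors with $\|x^j\|_q\le1$.

\begin{theorem}\label{thm:norm}
If the $A_\alpha$ are i.i.d.\ with mean $d/s_n$ and $1\le d\le s_n/2$, then
\[
\E\|A-\E A\|_{(q)}\asymp
\begin{cases}\sqrt d\,n^{1-p/q},&q>p,\\ \sqrt d\,n^{1-p/q}+\Delta^{1-k_q/q},&q\le p.\end{cases}
\]
\end{theorem}

Formally setting $q=2$ gives $k_q=1$ and recovers the largest fiber norm, in agreement with~\cite{ZZ,LL}. Each time $q$ passes an integer, one vertex moves from the kernel to the petals.

\subsection{Application to Binary Hypergraph Model}

Fix $\lambda,\lambda_*>0$. Let $d_0\le d\le s_n/2$, where $d_0$ is a large constant, and put $\rho=d/s_n$. As in~\cite{ZR}, for $\theta\in[-1,1]^n$ the variable $X_\alpha$ is Bernoulli with mean
\[
\rho_\alpha=\rho+\sqrt{\rho(1-\rho)\lambda_*}\;\eta_\alpha(\theta).
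\]
The comparison parameters are $a_*=\sqrt{\lambda_*}$, $a=\sqrt\lambda$ and $\sigma_*=\sigma=1$.

The Bernoulli log-likelihood of~\cite[Theorem~3]{ZR} is undefined on part of $B_q$ when $d\ll n^{2p/q}$. We use the least-squares likelihood to which their proof reduces it:
\[
f_n(t,y)=g(t,S_n(y)),\qquad S_n(y)=\frac{y-\rho}{\sqrt{\rho(1-\rho)}} .
\]
Any likelihood satisfying the remainder condition on $B_q$ with this statistic has the same free energy up to $\delta$. Let $\cD_n(d)$ be the supremum of $|F_n(\theta)-F^G_n(\theta)|$ over priors on $B_q$ and $\theta\in[-1,1]^n$.

\begin{theorem}\label{thm:rate}
If $q>p$, then
\[
\cD_n(d)\lesssim d^{-1/2}+d^{-\frac{q-2}{2p}}(\log d)^{1-q/p}.
\]
The reverse inequality holds when $d\le\sqrt n$.
\end{theorem}

The first term dominates exactly when $q\ge p+2$. For $q\le p$, put $\zeta=2p/q-r_q-1$ and $\beta=2(1-k_q/q)\in(0,1)$. Define
\[
d_n^*=n^{r_q-1}\times\begin{cases}
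n^{\zeta},&\zeta<0,\\
(\log n/\log\log n)^{\beta},&\zeta=0,\\
n^{\zeta/(1-\beta)},&\zeta>0.\end{cases}
\]

\begin{theorem}\label{thm:threshold}
Let $2<q\le p$, $d_n\to\infty$ and $d_n\le s_n/2$. Then
\[
\cD_n(d_n)\to0\quad\Longleftrightarrow\quad d_n/d_n^*\to\infty .
\]
If $d_n/d_n^*\to0$ and $\pi_n$ is uniform on $B_q$, then $F_n(0)\to\infty$ while $F_n^G(0)\le0$.
\end{theorem}

In the three cases, the obstruction is a single edge, an exceptionally large sunflower, and a typical sunflower, respectively. At $q=p$ we get $d_n^*=(\log n/\log\log n)^{2/p}$. For $p=3$ and $2<q<3$ we get $d_n^*=n^{(6-2q)/(4-q)}$.

\section{Proof of Main Results}

\subsection{Proof of Theorem~\ref{thm:general}}

We use Theorem~\ref{thm:heavy}, which is proved independently in Section~\ref{sec:heavy}. For an array $Z$, write $H_Z(x)=\sum_\alpha Z_\alpha x_\alpha$.

\subsubsection{Interpolate the light terms}

\begin{lemma}\label{lem:light}
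Let $\nu$ be a finite nonzero measure with support $T\subseteq B_q$, and let $\Phi(H)=\log\int e^H\dd\nu$. Let $Z$ and $G$ have independent centered entries, with $G$ Gaussian. For $b\ge1$, define
\begin{align*}
M_0&=s_n\max_\alpha|\E Z_\alpha^2-\E G_\alpha^2|,\\
M_j&=s_n\max_\alpha\E|Z_\alpha|^j\quad(j\ge2),\\
K&=\sup_{\alpha,\,x\in T}\E e^{2\min\{|Z_\alpha x_\alpha|,b\}},\\
\cT_b&=\frac1n\E\sup_{x\in T}\sum_\alpha|Z_\alpha x_\alpha|\one\{|Z_\alpha x_\alpha|>b\}.
\end{align*}
Then, for $2\le i\le\min\{3,q\}$ and $2\le j\le q$,
\begin{multline*}
\tfrac1n|\E\Phi(H_Z)-\E\Phi(H_G)|\\
\lesssim\cT_b+M_0+K^2(M_i+e^{7b}M_j).
\end{multline*}
\end{lemma}

\begin{proof}
Let $u_\alpha(x)=Z_\alpha x_\alpha\one\{|Z_\alpha x_\alpha|\le b\}$ and $h_\alpha=u_\alpha-\E u_\alpha$. The map $\Phi$ is $1$-Lipschitz in the supremum norm, and $Z_\alpha$ is centered. Replacing $H_Z$ by $\sum_\alpha h_\alpha$ therefore changes $\E\Phi$ by at most $2n\cT_b$.

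Let $C_h$ and $C_G$ be the covariance kernels of $\sum_\alpha h_\alpha$ and $H_G$. Since $b\ge1$ and $j\ge2$,
\begin{align*}
|u_\alpha(x)u_\alpha(x')-Z_\alpha^2x_\alpha x'_\alpha|&\le|Z_\alpha x_\alpha|^j+|Z_\alpha x'_\alpha|^j,\\
(\E u_\alpha(x))^2&\le\E|Z_\alpha x_\alpha|^j .
\end{align*}
By~\eqref{eq:mom}, $\|C_h-C_G\|_\infty\le n(M_0+3M_j)$.

Take $G$ independent of $Z$. Put $H_t=\sqrt t\sum_\alpha h_\alpha+\sqrt{1-t}\,H_G$, with Gibbs average $\langle\cdot\rangle$, and let $\varphi(t)=\E\Phi(H_t)$. With $x,x'$ independent Gibbs samples, Gaussian integration by parts gives
\[
2\varphi'(t)=\sum_\alpha\frac{\E\langle h_\alpha\rangle}{\sqrt t}-\E\langle C_G(x,x)-C_G(x,x')\rangle .
\]

Fix $\alpha$. For $v\in[0,1]$, let $\langle\cdot\rangle_{\alpha,v}$ be the Gibbs average in which the coefficient of $h_\alpha$ is changed to $v$. Let $h'_\alpha$ be an independent copy of $h_\alpha$. Put $\bar h=\max\{|h_\alpha|,|h'_\alpha|\}$ and $\psi(u)=|u|^3e^{2|u|}$. By Jensen's inequality and Chebyshev's association inequality,
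\[
\langle\bar h^3\rangle_{\alpha,v}\le\langle\bar h^3e^{\bar h}\rangle_{\alpha,0}\langle e^{\bar h}\rangle_{\alpha,0}\le\langle\psi(\bar h)\rangle_{\alpha,0}.
\]
The second derivative in $v$ of $\langle h_\alpha\rangle_{\alpha,v}$ is a third cumulant. So is the first derivative of the Gibbs variance of $h'_\alpha$. Both are bounded in absolute value by $8\langle\psi(\bar h)\rangle_{\alpha,0}$.

At $v=0$ the Gibbs measure is independent of $h_\alpha$. Hence $\E\langle h_\alpha\rangle_{\alpha,0}=0$, and $h_\alpha,h'_\alpha$ have the same expected Gibbs variance there. Expand the mean of $h_\alpha$ at $v=0$, and then move the variance of $h'_\alpha$ to $v=\sqrt t$. This yields
\[
\Big|\frac{\E\langle h_\alpha\rangle}{\sqrt t}-\E\big[\langle (h_\alpha')^2\rangle-\langle h'_\alpha\rangle^2\big]\Big|\lesssim\E\langle\psi_\alpha\rangle_{\alpha,0},
\]
where $\psi_\alpha(x)=\E\psi(h_\alpha(x))$ is deterministic. The variance terms sum to $\E\langle C_h(x,x)-C_h(x,x')\rangle$.

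The density of $\langle\cdot\rangle$ with respect to $\langle\cdot\rangle_{\alpha,0}$ at $x$ is $1/\langle e^{\sqrt t(h_\alpha(\cdot)-h_\alpha(x))}\rangle_{\alpha,0}$. Since $\E e^{2|h_\alpha(x)|}\le K^2$ for all $x\in T$, Jensen's inequality shows that its mean over $Z_\alpha$ is at least $K^{-2}$. Therefore
\[
\sum_\alpha\E\langle\psi_\alpha\rangle_{\alpha,0}\le K^2\sup_{x\in T}\sum_\alpha\psi_\alpha(x).
\]
By convexity, $\psi_\alpha(x)\le\E\psi(2u_\alpha(x))$. For $|u|\le b$ we have $\psi(2u)\lesssim|u|^i+e^{7b}|u|^j$. Apply~\eqref{eq:mom} and integrate over $t$.
\end{proof}

\subsubsection{Upper bound}
Put
\[
Z_\alpha=\frac{a(S_\alpha-\E_\theta S_\alpha)}{\sigma^2\sqrt{s_n}},\qquad
G_\alpha\sim\mathsf N\Big(0,\frac{a^2\sigma_*^2}{\sigma^4s_n}\Big).
\]
Let $\nu$ have density $\exp\sum_\alpha g(\eta_\alpha(x),a_*\eta_\alpha(\theta))$ with respect to $\pi_n$. Assumption~\ref{ass} and~\eqref{eq:mom} give
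\begin{equation}\label{eq:reduce}
F_n(\theta)-F_n^G(\theta)=\frac{\E\Phi(H_Z)-\E\Phi(H_G)}n+O(\delta),
\end{equation}
with $M_0,M_3\lesssim\delta$ and $M_2\lesssim1$.

Let $q\ge3p/2$, and define $m$ by $1/m=1/3+p/q$. Then $1\le m<\min\{3,q/p\}$. Take $b=1+c\log(1/\delta)$, so that the claimed rate is of order $b^{1-m}\delta^{m/3}$. Apply Lemma~\ref{lem:light} with $i=j=3$ and $K\le e^{2b}$. The terms other than $\cT_b$ are $O(\delta^{1-11c})$, which is negligible for small $c$.

To bound $\cT_b$, first consider entries with $|Z_\alpha|>z_0\coloneqq\delta^{1/3}$. Let $T_i$ be the sum of $|Z_\alpha|$ over such $\alpha$ containing the index $i$. For $j=1,2,3$,
\[
\sum_{\alpha\ni i}\E|Z_\alpha|^j\one\{|Z_\alpha|>z_0\}\le pM_3z_0^{j-3}\lesssim z_0^j .
\]
Expanding the cube gives $\E T_i^3\lesssim\delta$. Assign each $\alpha$ to an index $i$ in it that maximizes $|x_i|$. The contribution of these entries to the sum defining $\cT_b$ is at most
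\begin{align*}
\sum_iT_i|x_i|^p\one\{T_i|x_i|^p>b\}
&\le b^{1-m}\sum_iT_i^m|x_i|^{pm}\\
&\le b^{1-m}\Big(\sum_iT_i^3\Big)^{\frac m3}n^{\frac{pm}q},
\end{align*}
by H\"older's inequality. The expectation is $O(nb^{1-m}\delta^{m/3})$.

Next, for $z\in\{z_0,z_0/2,z_0/4,\dots\}$, let $A_\alpha=\one\{z/2<|Z_\alpha|\le z\}$. The means are at most $d_z/s_n$, where $d_z=C\min\{z^{-2},\delta z^{-3}\}\ge1$. Also $b/z\gtrsim\sqrt{d_z}$. By Theorem~\ref{thm:heavy}, these entries contribute at most
\[
z\,\E\cH(b/z)\lesssim n(\delta z^{q-3})^{1/p}+nb^{1-m}z^m .
\]
Since $q>3$, summing over $z$ gives $O(n\delta^{q/(3p)}+nb^{1-m}\delta^{m/3})$. The second term dominates because $m<q/p$. This proves the upper bound.

\subsubsection{Build a prior from sunflowers}
Let $V_0=\{1,\dots,\lfloor n/2\rfloor\}$ and $V_1=[n]\setminus V_0$. We use the standard fact that a binomial variable whose mean is at least an integer $N$ is at least $N$ with probability at least $1/2$.

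\begin{lemma}\label{lem:sun}
Let the $A_\alpha$ be i.i.d.\ Bernoulli$(\rho)$. Let $r,k,N_0,N$ be positive integers with $r+k=p$ and
\begin{equation}\label{eq:suncond}
w\coloneqq\frac{N_0+kN}n\le\frac12,\qquad \rho N_0^r(kN)^k\le\frac N2 .
\end{equation}
Suppose that, with probability at least $1/2$, some $U_0\subseteq V_0$ of size $N_0$ has at least $N$ edges in $U_0^r\times V_1^k$. Put
\[
\chi=(n/N_0)^{r/q}(N/n)^{1-k/q}.
\]

(i) Some $\hat x=\hat x(A)\in B_q$ satisfies $\E H_{A-\E A}(\hat x)\gtrsim n\chi$.

(ii) Suppose that $R_n=0$ and that, under $\theta=0$,
\[
\frac{aS_\alpha}{\sigma^2\sqrt{s_n}}=z(A_\alpha-\rho)+Z'_\alpha,
\]
where $z>0$ and $Z'$ is centered and independent of $A$. Then some prior on $B_q$ satisfies
\[
F_n(0)-F_n^G(0)\ge cz\chi-Cw\log\tfrac1w-Cw^{p(1-2/q)}.
\]
\end{lemma}

\begin{proof}
Expose only the entries in $V_0^r\times V_1^k$. If no suitable $U_0$ exists, set $\hat x=0$. Otherwise choose $U_0$ and $N$ of its edges. Choose $U_1\subseteq V_1$ of size $kN$ containing their last $k$ indices. Let $\hat x=t_0\one_{U_0}+t_1\one_{U_1}$, where $t_0^q=n/(2N_0)$ and $t_1^q=n/(2kN)$. Then $\hat x\in B_q$, and the exposed entries contribute at least
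\[
t_0^rt_1^k\big(N-\rho N_0^r(kN)^k\big)\gtrsim n\chi .
\]
The other entries are independent of $\hat x$ and contribute zero in expectation. This proves (i).

For (ii), take the uniform prior on the possible values of $\hat x$. There are at most $1+\binom n{wn}2^{wn}\le e^{Cnw\log(1/w)}$ of them. Each has at most $wn$ nonzero coordinates, so H\"older's inequality gives $\|\eta(x)\|_2^2\le nw^{p(1-2/q)}$. Keeping only the term $\hat x$ in the integral shows that $F_n(0)$ obeys the stated lower bound. Jensen's inequality gives $F_n^G(0)\le Cw^{p(1-2/q)}$.
\end{proof}

\subsubsection{Lower bounds}
Let $\eps=N/n$ be small, with $N$ a positive integer. Set $\rho=3^p\eps/s_n$ and $z=c_1(\delta/\eps)^{1/3}$. Take $f_n=g$, $S_n(y)=y$ and
\[
X_\alpha=a_*\eta_\alpha(\theta)+\frac{\sigma^2\sqrt{s_n}}a\,z(A_\alpha-\rho)+\sigma'\gamma_\alpha,
\]
where the $\gamma_\alpha$ are standard Gaussians, independent of each other and of $A$.

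The middle term has variance $O(\delta^{2/3})$, so we can choose $\sigma'$ to make the total variance $\sigma_*^2$. The third absolute central moment is at most $C+Cc_1^3\delta\sqrt{s_n}$. Since $\delta\sqrt{s_n}\ge\sqrt n$, Assumption~\ref{ass} holds for small $c_1$.

Apply Lemma~\ref{lem:sun} with $r=1$ and $N_0=N$. The number of edges in $V_0\times V_1^{p-1}$ has mean at least $\rho(n/3)^p=N$. The first indices of any $N$ of them fit in a set $U_0$. Condition~\eqref{eq:suncond} holds for small $\eps$. Hence
\[
\cE_n(\delta)\ge c\,\delta^{1/3}\eps^{2/3-p/q}-C\eps\log\tfrac1\eps-C\eps^{p(1-2/q)} .
\]
Taking $N=1$ proves (b).

For (a), let $\eps_0=(c_2\delta^{1/3}/\log(1/\delta))^m$ and $N=\lfloor\eps_0n\rfloor$. If $\delta_0$ is small in terms of $c_2$, then $\eps_0\ge2\delta\ge2/n$, so $\eps_0/2\le\eps\le\eps_0$. The positive term is at least $(c/c_2)\eps\log(1/\delta)$. Since $p(1-2/q)\ge1$, the negative terms are $O(\eps\log(1/\delta))$, with a constant independent of $c_2$. For small $c_2$ we obtain $\cE_n(\delta)\gtrsim\eps_0\log(1/\delta)$, which is the claimed rate.

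\subsection{Proof of Theorem~\ref{thm:heavy}}\label{sec:heavy}

Round $\max\{|x_i|,1\}$ up to a power of two. This can only increase the sum in $\cH(\tau)$. It therefore suffices to take the supremum over
\[
\cY=\Big\{y\in\{1,2,4,\dots\}^n:\ \sum_iy_i^q\le Qn\Big\},\quad Q=1+2^q .
\]
Let $y_{\alpha,1}\ge\dots\ge y_{\alpha,p}$ be the values $y_{\alpha_1},\dots,y_{\alpha_p}$ in decreasing order. Put
\[
P_{\alpha,r}=(y_{\alpha,1}\cdots y_{\alpha,r})^q,\qquad\kappa=\min\Big\{1,\frac{q-2}{2p}\Big\}.
\]

\begin{lemma}\label{lem:key}
There is a random variable $\Xi$ with $\E\Xi\lesssim1$ such that, for all $y\in\cY$ and $1\le r<p$,
\[
\sum_\alpha A_\alpha\,y_{\alpha,r+1}^q\min\Big\{1,\frac{P_{\alpha,r}}{d\,y_{\alpha,r+1}^\kappa}\Big\}\le\Xi n .
\]
\end{lemma}

\begin{proof}
It suffices to treat one $r$. For a power of two $t$ with $1\le t\le(Qn)^{1/q}$, define
\begin{align*}
w_\alpha(y)&=\one\{y_{\alpha,r+1}=t\}\min\{1,P_{\alpha,r}/(dt^\kappa)\},\\
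n_t(y)&=\#\{i:y_i=t\},\\
J_t(y)&=nt^{-2q}+2q\sum_{i:y_i\ge t}\log(2y_i).
\end{align*}
All three depend on $y$ only through the pattern $(y_i\one\{y_i\ge t\})_{i}$. Summing over distinct patterns,
\[
\sum e^{-J_t}\le e^{-nt^{-2q}}\Big(1+\sum_{l\ge1}(2^lt)^{-2q}\Big)^n\le1 .
\]
Each $\alpha$ is one of at most $p!$ permutations of a sorted tuple, so
\[
\sum_\alpha w_\alpha\E A_\alpha\le\frac d{s_n}\cdot\frac{p!\,(Qn)^r\,n_t\,n^{p-r-1}}{dt^\kappa}\le p!\,Q^p\,\frac{n_t}{t^\kappa}.
\]
Since $w_\alpha\in[0,1]$, we have, for $u>0$,
\[
\log\E e^{u\sum_\alpha A_\alpha w_\alpha}\le e^u\sum_\alpha w_\alpha\E A_\alpha .
\]
With $u=\kappa\log(2t)$, the right side is at most $C_0n_t$, where $C_0=2\,p!\,Q^p$. Define
\[
\xi_t=\max_{y\in\cY}\Big(\kappa\log(2t)\sum_\alpha A_\alpha w_\alpha-C_0n_t-J_t\Big)_+ .
\]
A union bound over patterns gives $\P(\xi_t>v)\le e^{-v}$, so $\E\xi_t\le1$.

The sum in the lemma is thus at most
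\[
\sum_t\frac{t^q\,(C_0n_t+J_t+\xi_t)}{\kappa\log(2t)} .
\]
Here $\sum_tt^qn_t\le Qn$ and $\sum_tnt^{-q}\lesssim n$. The sum $\sum_tt^q\xi_t$ does not depend on $y$ and has mean $O(n)$. Finally, for each $i$,
\[
\sum_{t\le y_i}t^q\,\frac{\log(2y_i)}{\log(2t)}\le y_i^q\sum_{l\ge0}2^{-ql}(1+l)\lesssim y_i^q .
\]
Summing over $i$ completes the proof.
\end{proof}

\subsubsection{Classify the edges}
Fix $y\in\cY$. The \emph{type} of an edge is the least $r\in\{1,\dots,p-1\}$ with $P_{\alpha,r}\ge d\,y_{\alpha,r+1}^\kappa$. If there is no such $r$, the type is $p$. Let $E_r$ be the set of edges of type $r$. We claim that
\begin{align}
\sum_{\alpha\in E_r}y_{\alpha,r+1}^q&\le\Xi n&&(r<p),\label{eq:petal}\\
\sum_{\alpha\in E_r}P_{\alpha,r}&\le\Xi nd^{1+\kappa}&&(r\ge2).\label{eq:kernel}
\end{align}
The first bound is immediate from Lemma~\ref{lem:key}. For the second, an edge of type $r\ge2$ satisfies $y_{\alpha,r}^q\le P_{\alpha,r-1}<d\,y_{\alpha,r}^\kappa$, so $y_{\alpha,r}\le d$. Its summand in Lemma~\ref{lem:key} with index $r-1$ equals $P_{\alpha,r}/(d\,y_{\alpha,r}^\kappa)$. This is at least $P_{\alpha,r}/d^{1+\kappa}$, which proves~\eqref{eq:kernel}.

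Write $k=p-r$ and set $y_{\alpha,p+1}=1$. Then $y_\alpha\le P_{\alpha,r}^{1/q}\,y_{\alpha,r+1}^k$. If $k+1\le q$, H\"older's inequality gives, over any set of edges,
\begin{multline}\label{eq:holder}
\sum y_\alpha\one\{y_\alpha>\tau\}\le\tau^{1-\frac q{k+1}}\sum y_\alpha^{\frac q{k+1}}\\
\le\tau\Big(\tau^{-q}\sum P_{\alpha,r}\Big)^{\frac1{k+1}}\Big(\sum y_{\alpha,r+1}^q\Big)^{\frac k{k+1}} .
\end{multline}

\subsubsection{Types with $r\ge2$ and $k+1\le q$}
Let $\eps=d/\tau^q$. Then $\eps\lesssim d^{-(q-2)/2}$, so $\eps\lesssim1$ and $d^\kappa\lesssim\eps^{-1/p}$. By \eqref{eq:petal}--\eqref{eq:holder}, such a type contributes at most
\[
\Xi n\tau(d^\kappa\eps)^{\frac1{k+1}}\lesssim\Xi n\tau\,\eps^{\frac{p-1}{p(k+1)}}\lesssim\Xi n\tau\,\eps^{1/p},
\]
because $k+1\le p-1$.

\subsubsection{The remaining type when $q>p$}
Only $r=1$ is left. Let $D_i$ be the number of edges containing $i$, so that $\E D_i\le pd$. Assign each edge to an index in it that maximizes $y_i$.

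The edges assigned to indices with $D_i\le8pd$ satisfy $\sum P_{\alpha,1}\le8pdQn$. By~\eqref{eq:petal} and~\eqref{eq:holder}, those of type $1$ contribute $O(\Xi^{1-1/p}n\tau\eps^{1/p})$.

Let $D'_i=D_i\one\{D_i>8pd\}$ and $1/j=1-pm/q$. The other edges contribute at most
\[
\tau^{1-m}\sum_iD_i'y_i^{pm}\le\tau^{1-m}\Big(\sum_i(D'_i)^j\Big)^{1/j}(Qn)^{pm/q}.
\]
Chernoff's bound gives $\P(D_i\ge u)\le e^{-u}$ for $u\ge8pd$. Hence $\E(D_i')^j\lesssim1$, and this contribution has mean $O(n\tau^{1-m})$.

\subsubsection{The remaining types when $q\le p$}
If $k<k_q$, then $r\ge2$ and $k+1<q$, so this type has been treated. If $k>k_q$, then $k\ge q$. Using $y_i^q\le Qn$ and~\eqref{eq:petal},
\[
\sum_{\alpha\in E_r}y_\alpha\le(Qn)^{(p-q)/q}\sum_{\alpha\in E_r}y_{\alpha,r+1}^q\lesssim\Xi n^{p/q}.
\]
This suffices because $\Delta\gtrsim1$.

Finally let $k=k_q$ and $r=r_q$. For $I\in[n]^r$, count the edges that have a permutation beginning with $I$. Let $D$ be the largest of these counts. Each count is a sum of independent Bernoulli variables with total mean at most $p!\,\mu$. Exponential moments at parameter $\Lambda$ give
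\[
\E D\le(r\log n+p!\,\mu e^{\Lambda})/\Lambda\lesssim\Delta .
\]
The numbers $\bar P_\alpha=P_{\alpha,r}/(Qn)^r$ lie in $[0,1]$, and their sum over all edges is at most $D$. Since $0<q-k\le1$, H\"older's inequality and~\eqref{eq:petal} give
\begin{align*}
\sum_{\alpha\in E_r}y_\alpha&\le(Qn)^{r/q}\Big(\sum_{\alpha\in E_r}\bar P_\alpha^{\frac1{q-k}}\Big)^{1-k/q}(\Xi n)^{k/q}\\
&\lesssim n^{p/q}D^{1-k/q}\,\Xi^{k/q}.
\end{align*}
By H\"older's inequality again, the mean is $O(n^{p/q}\Delta^{1-k/q})$. None of these bounds depends on $y$, so the theorem follows.

\subsection{Proof of Theorem~\ref{thm:norm}}\label{sec:norm}

Write $W=A-\E A$ and $\rho=d/s_n$. The supremum of the multilinear form over $B_q^p$ is $n^{p/q}\|W\|_{(q)}$.

\subsubsection{Upper bound}
The ball $B_q$ has a net of relative radius $1/(2p)$ and size at most $(1+4p)^n$. The supremum is at most twice the maximum over $p$-tuples from this net.

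Fix a tuple and let $w_\alpha=\prod_jx^j_{\alpha_j}$. The sum of $W_\alpha w_\alpha$ over $|w_\alpha|\le\sqrt d$ has variance at most $nd$, and its terms are bounded by $\sqrt d$. By Bernstein's inequality, its expected maximum over the tuples is $O(n\sqrt d)$.

For the other terms, put $x_i=p^{-1/q}\max_j|x_i^j|$. Then $x\in B_q$ and $|w_\alpha|\le p^{p/q}x_\alpha$. By $|W_\alpha|\le A_\alpha+\E A_\alpha$ and Jensen's inequality, their expected maximum is $O(\E\cH(p^{-p/q}\sqrt d))$. Theorem~\ref{thm:heavy}, with $m=1$ if $q>p$, gives the upper bound.

\subsubsection{Lower bound}
Take $x^1=\dots=x^{p-1}=\one$, and let $x^p$ be the optimal sign vector. The expected value of the form is $n\E|\mathrm{Bin}(s_n,\rho)-d|\gtrsim n\sqrt d$. This settles the case $q>p$.

Let $q\le p$, $r=r_q$ and $k=k_q$. Define
\begin{equation}\label{eq:Gamma}
\Gamma=n^{p/q-1}\Delta^{1-k/q}/\sqrt d .
\end{equation}
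Suppose that $\Delta\ge\eps n$ for a fixed $\eps>0$. Then $\Delta\le2\mu$ for large $n$. Since $q\le k+1$, we have $\Delta^{1-k/q}\le(2\mu)^{1/q}(\eps n)^{1-(k+1)/q}$. Thus
\begin{equation}\label{eq:bigDelta}
\Delta\ge\eps n\quad\Longrightarrow\quad\Gamma\le C_\eps\,d^{1/q-1/2}.
\end{equation}
In this case the first term of the theorem dominates. We may therefore assume $\Delta\le\eps n$, with $\eps$ small.

Apply Lemma~\ref{lem:sun} with $N_0=r$ and $N=\lceil c_1\Delta\rceil\asymp\Delta$, where $c_1$ is small. Since $\rho=\mu/n^k$ and $\mu\le\Delta$, condition~\eqref{eq:suncond} holds. It remains to find a kernel with $N$ edges.

For $I\in V_0^r$, the numbers of edges in $\{I\}\times V_1^k$ are i.i.d.\ binomial with mean $\mu'\in[2^{-k}\mu,\mu]$. If $\mu'\ge N$, any fixed $I$ works with probability at least $1/2$. Otherwise, each count equals $N$ with probability at least
\[
(\mu'/N)^Ne^{-2\mu'}\ge\big(\mu'/(e^2N)\big)^N .
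\]
If $N=1$, this probability times $|V_0|^r$ is at least $cdn$. If $N\ge2$, then $\mu'<N\le2c_1\Delta$. For small $c_1$ this forces $\mu\le\Delta/2$, and hence $N\le4c_1(\log n)/\Lambda$. It follows that
\[
N\log(e^2N/\mu')\le N(2+k+\Lambda)\le\tfrac12\log n,
\]
so the probability is at least $n^{-1/2}$. In both cases some $I$ works with probability tending to one.

The hypotheses of Lemma~\ref{lem:sun} therefore hold, with
\begin{equation}\label{eq:sunpar}
\chi\asymp\sqrt d\,\Gamma,\qquad w\asymp\Delta/n .
\end{equation}
Part (i) completes the proof.

\subsection{Proof of Theorem~\ref{thm:rate}}

In the hypergraph model $\rho_\alpha\le2\rho$ and
\[
Z_\alpha=z(X_\alpha-\rho_\alpha),\qquad z=\sqrt{\lambda/(d(1-\rho))}\asymp d^{-1/2}.
\]
The means match exactly and $R_n=0$, so~\eqref{eq:reduce} holds with no error term. Directly, $M_0\lesssim d^{-1/2}$ and $M_j\lesssim d^{1-j/2}$ for $j\ge2$. Also $|Z_\alpha|\le z\min\{1,X_\alpha+\rho_\alpha\}$. With $\cH$ defined from $A=X$, Jensen's inequality gives
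\begin{equation}\label{eq:Tb}
n\cT_b\le2z\,\E\cH(b/z).
\end{equation}
Theorem~\ref{thm:heavy} applies with $2d$ in place of $d$, which affects only constants.

\subsubsection{Upper bound}
Take $b=1+c\log d$. By~\eqref{eq:Tb} and Theorem~\ref{thm:heavy} with $m=1$,
\[
\cT_b\lesssim b^{1-q/p}d^{-\frac{q-2}{2p}}+d^{-1/2}.
\]
Chebyshev's inequality and $|x_\alpha|\le n^{p/q}$ give $K\le e^2+Ce^{2b}n^{2p/q}/s_n$. Since $2p/q<2\le p-1$, we have $K\lesssim1$ for small $c$. Since $q>3$, we also have $e^{7b}M_q\lesssim d^{-1/2}$ for small $c$. Lemma~\ref{lem:light} with $i=3$ and $j=q$ proves the upper bound.

\subsubsection{Lower bound by the second term}
This is needed only for $q<p+2$. Put
\[
\eps_0=\big(c_2\,d^{1/q-1/2}/\log d\big)^{q/p}.
\]
If $d_0$ is large in terms of $c_2$, then $\eps_0\ge1/d$. Since $d\le\sqrt n$, the integers $N_0=\lfloor\eps_0n/d\rfloor$ and $N=\lfloor2^{1-p}N_0d\rfloor$ are positive.

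Apply Lemma~\ref{lem:sun} with $r=1$. A fixed $U_0$ has on average at least $N$ edges in $U_0\times V_1^{p-1}$. Also $w\asymp\eps_0$ and $\rho N_0(kN)^k\lesssim N\eps_0^k$, so~\eqref{eq:suncond} holds. The gain is
\[
z\chi\asymp d^{1/q-1/2}\eps_0^{1-p/q}=c_2^{-1}\eps_0\log d,
\]
and the losses are $O(\eps_0\log d)$. The constants do not depend on $c_2$. For small $c_2$ we obtain $\cD_n(d)\gtrsim\eps_0\log d$, as required.

\subsubsection{Lower bound by the first term}
Let $\omega$ be uniform on $\{\pm1\}^{\lfloor n/2\rfloor}$. Let $\bar x=(\omega,-\omega)$, with a zero appended if $n$ is odd. Take $\theta=\one$, and let $\pi_n$ be the law of $\eps\bar x$ for a small constant $\eps$. The signal term vanishes because $\sum_i\bar x_i=0$, and the quadratic term is constant.

With i.i.d.\ standard Gaussians $\gamma_\alpha$, define
\[
\phi(u)=\frac1n\E\log\E_\omega e^{uH_\gamma(\bar x)/\sqrt{s_n}} .
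\]
Put $u=\sqrt\lambda\,\eps^p$ and $v^2=\var_\theta S_\alpha$. Since $\rho$ is small,
\[
v^2-1=\frac{(\rho_\alpha-\rho)(1-\rho-\rho_\alpha)}{\rho(1-\rho)}\asymp d^{-1/2}.
\]
Apply Lemma~\ref{lem:light} to $\eps^pZ$, to a Gaussian array of the same variance, and to the law of $\bar x$. Take $b=1$ and $i=j=3$. Then $\cT_1=M_0=0$, and
\[
F_n(\one)-F_n^G(\one)=\phi(vu)-\phi(u)+O(u^3d^{-1/2}).
\]
The function $\phi$ is convex and $\phi(0)=0$, so $\phi(vu)-\phi(u)\ge(v-1)\phi(u)$.

Let $R=\langle\bar x,\bar x'\rangle/n$ for two independent draws. For the partition function in $\phi(u)$, the ratio of the second moment to the squared mean is $\E e^{nu^2R^p}\le\E e^{nu^2R^2}\le2$ when $u\le1/4$. Its logarithm has variance at most $nu^2$, by the Gaussian Poincar\'e inequality. The Paley--Zygmund and Chebyshev inequalities now give $\phi(u)\ge u^2/2-o(1)$. Hence $\cD_n(d)\ge(cu^2-Cu^3)d^{-1/2}$ for large $n$. Choosing $\eps$ small finishes the proof.

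\subsection{Proof of Theorem~\ref{thm:threshold}}

Let $\Gamma$ be as in~\eqref{eq:Gamma}, with $d=d_n$. Apply Lemma~\ref{lem:light} with $b=1$ and $i=j=\min\{q,3\}$. By~\eqref{eq:Tb} and Theorem~\ref{thm:heavy},
\[
\cD_n(d_n)\lesssim\Gamma+d_n^{-(q-2)/(2p)}.
\]

For the converse, fix a small $\eps>0$. If $\Delta\le\eps n$, then Lemma~\ref{lem:sun}(ii) and~\eqref{eq:sunpar} give
\[
\cD_n(d_n)\ge c\Gamma-C\eps\log\tfrac1\eps-C\eps^{p(1-2/q)} .
\]
Along the remaining values of $n$, $\Gamma\to0$ by~\eqref{eq:bigDelta}. Letting $\eps\downarrow0$ gives $\cD_n(d_n)\ge c\Gamma-o(1)$. Thus $\cD_n(d_n)\to0$ if and only if $\Gamma\to0$.

Now $\Gamma^2=n^\zeta\Delta^\beta/\mu$. At $d=d_n^*$, the quantity $\Delta$ is of order $1$, $\log n/\log\log n$ or $\mu$, according as $\zeta$ is negative, zero or positive. In each case $\Gamma\asymp1$. Moreover, $\Delta$ is nondecreasing in $\mu$ and $\Delta/\mu$ is nonincreasing. So, up to constants, $\Gamma^2$ lies between $d_n^*/d_n$ and $(d_n^*/d_n)^{1-\beta}$. This proves the equivalence.

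Finally, suppose $d_n/d_n^*\to0$. Then $\Gamma\to\infty$, and $\Delta=o(n)$ by~\eqref{eq:bigDelta}. Take $\theta=0$, and let $\hat x$ be given by Lemma~\ref{lem:sun}(i) with the parameters of Section~\ref{sec:norm}. The set $(1-\eps)\hat x+\eps B_q$ lies in $B_q$ and has uniform measure $\eps^n$. On this set, multilinearity gives
\[
|H_Z(x)-H_Z(\hat x)|\le2p\eps\,z\,n^{p/q}\|X-\E X\|_{(q)} .
\]
By Theorem~\ref{thm:norm} and $\|\eta(x)\|_2^2\le n$,
\[
F_n(0)\ge\log\eps-\lambda/2+c\Gamma-C\eps(1+\Gamma).
\]
For small fixed $\eps$, the right side tends to infinity. In the Gaussian model at $\theta=0$, the exponential of the log-likelihood has mean one at every $x$. Jensen's inequality gives $F_n^G(0)\le0$.

\section{Conclusion and Future Work}

For tensors of order $p\ge3$, the general comparison of~\cite{ZR} extends from the cube to $B_q$ precisely for $q\ge3p/2$. For least squares on hypergraphs, diverging degree remains sufficient precisely for $q>p$, and the original rate remains valid precisely for $q\ge p+2$.

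Our lower bounds on the rates do not cover $\delta<n^{-1/2}$ or $d>\sqrt n$, where finite-size effects may improve them. They also do not apply to likelihoods that violate the remainder condition, such as those that clip large entries of $\eta(x)$. It would be useful to find the optimal rates for such robust likelihoods.

\end{document}
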